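# Limits of parameter cycling in a block triangular iteration for the three-by-three block saddle-point problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Xiong proved that their block triangular (NBT) iteration for the three-by-three block saddle-point problem converges for all fixed positive parameters $\alpha,\beta$. In this paper, we study how far this unconditional convergence extends when the parameters run through a cycle of arbitrary length. We prove that the product $\alpha_k\beta_k$ must be constant and that $\max\alpha_k/\min\alpha_k$ must be less than $2.628$. Otherwise the iteration diverges on a system of order at most ten. The bound is sharp to within $0.4\%$: a two-step cycle with constant product is unconditionally convergent exactly when the ratio is at most $(3+\sqrt5)/2=2.618\ldots$ Unconditionally convergent cycles also exist with every minimal period $N\ge5$ not divisible by three. Finally, we consider a model problem whose Schur complement has a large condition number $\kappa$. On it, an unconditionally convergent cycle improves the stationary rate, of order $\kappa^{-1/2}$, by at most $12\%$ asymptotically, whereas unrestricted cycles attain a rate of order at least $1/\log\kappa$.

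**Keywords:** three-by-three block saddle-point problem; matrix splitting; cyclic parameters; unconditional convergence; periodic Jacobi matrix

**MSC 2020:** 65F10, 65F08, 47B36

## 1. Introduction

Quadratic programming, the Maxwell equations and stationary magnetohydrodynamics all lead to large sparse linear systems of the form

$$
\mathcal A\mathrm u=\begin{pmatrix}A&B^\top&0\\-B&0&-C^\top\\0&C&0\end{pmatrix}\begin{pmatrix}x\\y\\z\end{pmatrix}=\mathrm b, \tag{1.1}
$$

where $A\in\mathbb R^{n\times n}$ is symmetric positive definite, and $B\in\mathbb R^{m\times n}$ and $C\in\mathbb R^{p\times m}$ have full row rank; see [7] and the references there. These assumptions are kept throughout.

Many preconditioners are available for (1.1). Huang and Ma [5] and Xie and Li [13] studied block preconditioners built from the Schur complements $S=BA^{-1}B^\top$ and $CS^{-1}C^\top$. Cao [3] used a shift splitting, and Salkuyeh et al. [9] used an alternating positive semidefinite splitting. A parameterized block LU preconditioner was given recently in [1]. To avoid the Schur complements, Li and Xiong [7] introduced the NBT preconditioner

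$$
P(\alpha,\beta)=\begin{pmatrix}A&B^\top&0\\-B&\alpha I&-C^\top\\0&0&\beta I+\frac1\alpha CC^\top\end{pmatrix}. \tag{1.2}
$$

They proved that the associated splitting iteration converges for every problem (1.1) and all $\alpha,\beta>0$.

The classical way to accelerate such a method is to use several parameters cyclically. For the alternating direction method of Peaceman and Rachford [8] with commuting matrices, this replaces the square root of the condition number by its logarithm in the iteration count [12, Chapter 7]. For (1.1), variable parameters were used in an Uzawa method by Huang [4]. It is therefore natural to ask which cycles $(\alpha_k,\beta_k)$ preserve the theorem of Li and Xiong, and how much they can gain. We know of no published result on this question.

We show that an unconditionally convergent cycle, whatever its length, satisfies

$$
\alpha_k\beta_k\ \text{ is independent of }k,\qquad \frac{\max_k\alpha_k}{\min_k\alpha_k}<2.628. \tag{1.3}
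$$

In particular, neither parameter can be cycled while the other is held fixed. The number $2.628$ cannot be replaced by $(3+\sqrt5)/2$ or anything smaller, although we do not determine the best constant exactly. We also classify the unconditionally convergent cycles of lengths two and three, and those with $\alpha$ close to $(1,\dots,1)$ when the length is not divisible by three. On a model problem, (1.3) excludes the logarithmic acceleration that unrestricted cycles achieve. All results concern the splitting iteration with periodic parameters. They make no claim about flexible Krylov methods.

Two earlier ideas are related to our proofs. First, periodic variation can destabilize an oscillatory recursion by resonance. Skeel [10] observed this for the leapfrog scheme, and Baelde [2] studied it for primal-dual dynamics with modulated data. Second, Jacobi matrices that are reflectionless on an interval obey coefficient inequalities, obtained by continuing their Weyl or Green functions across that interval; see [6] and [11, Chapter 8]. Lemma 3.2 adapts this technique.

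The paper is organized as follows. Section 2 defines the cyclic method and reduces it to a difference equation. The conditions (1.3) are proved in Section 3. Unconditionally convergent cycles are constructed in Section 4, and convergence rates are compared in Section 5. Section 6 contains the conclusions.

## 2. The cyclic NBT iteration method

**Cyclic NBT iteration method.** Let $(\alpha_k,\beta_k)_{k\in\mathbb Z}$ be positive and $N$-periodic. Given $\mathrm u^{(0)}$, solve

$$
P(\alpha_k,\beta_k)(\mathrm u^{(k+1)}-\mathrm u^{(k)})=\mathrm b-\mathcal A\mathrm u^{(k)},\qquad k=0,1,2,\dots \tag{2.1}
$$

The iteration matrix of one cycle is $\mathcal T=T_{N-1}\cdots T_0$, where $T_k=I-P(\alpha_k,\beta_k)^{-1}\mathcal A$. We call the cycle *unconditionally convergent* if the spectral radius satisfies $\varrho(\mathcal T)<1$ for every problem (1.1). Sums over $k$ without limits run over $0\le k<N$.

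**Lemma 2.1** ([7, Theorem 2.1]). *Every constant cycle is unconditionally convergent.*

Let $(x_k,y_k,z_k)$ be the error of $\mathrm u^{(k)}$, and put

$$
\delta_k=\alpha_k\beta_k,\qquad w_k=C^\top z_k,\qquad G_k=\alpha_kC^\top(\delta_kI+CC^\top)^{-1}C .
$$

The first block row of (2.1) gives $x_{k+1}=-A^{-1}B^\top y_{k+1}$. The other two give

$$
w_{k+1}=w_k-G_ky_k,\qquad(\alpha_kI+S)y_{k+1}=\alpha_ky_k+w_{k+1}. \tag{2.2}
$$

Eliminating $w$, we obtain

$$
(Ly)_k-G_ky_k=Sv_k,\qquad\text{where }\ v_k=y_{k+1}-y_k,\quad(Ly)_k=\alpha_{k-1}v_{k-1}-\alpha_kv_k. \tag{2.3}
$$

Conversely, a solution of (2.3) solves (2.2) with $w_{k+1}=\alpha_kv_k+Sy_{k+1}$.

A nonzero complex solution with $y_{k+N}=\lambda y_k$, $\lambda\neq 0$, is called a *Floquet solution* with *multiplier* $\lambda$. Every nonzero eigenvalue of $\mathcal T$ is a multiplier. Every multiplier $\lambda\ne1$ is an eigenvalue of $\mathcal T$, because $(\lambda-1)w_0=-\sum G_ky_k$ lies in the range of $C^\top$.

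On scalar sequences with $y_{k+N}=\lambda y_k$, the maps $y\mapsto Ly$ and $y\mapsto v$ are represented by $N\times N$ matrices $L(\lambda)$ and $D(\lambda)$ acting on $(y_0,\dots,y_{N-1})$. If $|\lambda|=1$ and $\psi,y$ are two such sequences, summation by parts gives

$$
\sum\bar\psi_k(Ly)_k=\sum\alpha_k(\bar\psi_{k+1}-\bar\psi_k)(y_{k+1}-y_k). \tag{2.4}
$$

Thus $L(\lambda)$ is Hermitian for $|\lambda|=1$.

The following lemma produces all our divergent examples.

**Lemma 2.2.** *Let $S_0\in\mathbb R^{d\times d}$ be symmetric positive semidefinite, and let $t_a>0$ and $0<c_a<1$ for $1\le a\le d$. Suppose that (2.3) with*

$$
S=S_0,\qquad G_k=\operatorname{diag}\Bigl(\frac{c_at_a\alpha_k}{\delta_k+t_a}\Bigr)_{a=1}^d
$$

*has a multiplier of modulus greater than one. Then $\varrho(\mathcal T)>1$ for a problem (1.1) with $n=m=2d$ and $p=d$.*

*Proof.* Take $B=I$ and

$$
A^{-1}=\operatorname{diag}(S_0+\varepsilon I,\ \varepsilon^{-1}I),\qquad C=\Bigl(\operatorname{diag}\sqrt{c_at_a}\quad\operatorname{diag}\sqrt{(1-c_a)t_a}\Bigr).
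$$

Then $CC^\top=\operatorname{diag}(t_a)$, so the leading $d\times d$ block of $G_k$ is the matrix in the statement. As $\varepsilon\to0$, the matrix $(\alpha_kI+S)^{-1}$ tends to $\operatorname{diag}((\alpha_kI+S_0)^{-1},0)$.

In the limit of (2.2), the subspace on which the last $d$ entries of $y$ vanish is invariant. On this subspace, the first $d$ entries of $y$ and $w$ obey the recursion in the statement. Hence the limiting $N$-step matrix has an eigenvalue outside the closed unit disc. By continuity, the same holds for small $\varepsilon>0$. □

We also need the scalar equation

$$
(Ly)_k=s\,h_ky_k, \tag{2.5}
$$

where $h$ is positive and $N$-periodic. In the variables $(y,w)$, its $N$-step matrix $M(s)$ is the product of the matrices

$$
\begin{pmatrix}1&1/\alpha_k\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-sh_k&1\end{pmatrix}.
$$

The multipliers are the roots of $\lambda^2-\Delta(s)\lambda+1$, where $\Delta(s)=\operatorname{tr}M(s)$. Below, sequences such as $h$ are identified with diagonal matrices.

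**Lemma 2.3** ([11, Chapter 7]). *The periodic Jacobi operator $h^{-1/2}Lh^{-1/2}$ on $\ell^2(\mathbb Z)$ has no eigenvalues, and its spectrum is $\{s\in\mathbb R:|\Delta(s)|\le2\}$. For $s$ outside the spectrum, let $\psi^\pm$ be the Floquet solutions of (2.5) that decay at $\pm\infty$. Then the symmetric matrix $\mathcal G(s)=(L-sh)^{-1}$ has the entries*

$$
\mathcal G_{jl}(s)=\frac{\psi^-_j\psi^+_l}{W}\quad(j\le l),\qquad W=\alpha_j(\psi^-_{j+1}\psi^+_j-\psi^-_j\psi^+_{j+1}),
$$

*where $W$ does not depend on $j$.*

Since $L\ge0$, this spectrum lies in $[0,\infty)$. To describe the solutions near $s=0$, put

$$
\Lambda=\sum\alpha_k^{-1},\qquad X_k=\Lambda^{-1}\sum_{j=0}^{k-1}\alpha_j^{-1}\quad(0\le k\le N).
$$

Let $L_D^{-1}f$ denote the solution of $(Ly)_k=f_k$, $0<k<N$, with $y_0=y_N=0$.

**Lemma 2.4.** *For small complex $\theta$, there is a unique small $s$ for which (2.5) has the multiplier $e^{i\theta}$, and $s=\theta^2/(\Lambda\sum h_k)+O(\theta^4)$. The Floquet solution can be normalized by $\psi_0=1$. For $0\le k\le N$ it then satisfies*

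$$
\psi=1+(e^{i\theta}-1)X+sL_D^{-1}\bigl(h(1+i\theta X)\bigr)+O(\theta^4),\qquad
\alpha_k(\psi_{k+1}-\psi_k)=\frac{i\theta}{\Lambda}+O(\theta^2).
$$

*These estimates are locally uniform in $\alpha$ and $h$.*

*Proof.* Expanding the product gives $\Delta(s)=2-s\Lambda\sum h_k+O(s^2)$. The first assertion follows by solving $\Delta(s)=2\cos\theta$.

For small $s$, a solution of (2.5) is determined by its values at $0$ and $N$. Hence $\psi_0\ne0$. Since $LX=0$ at the interior indices, the normalized solution satisfies $\psi=1+(e^{i\theta}-1)X+sL_D^{-1}(h\psi)$. This gives $\psi=1+i\theta X+O(\theta^2)$, and substitution on the right proves the expansions. □

## 3. Necessary conditions for unconditional convergence

We first consider the product of the two parameters. The idea is to couple two undamped oscillations of the same frequency by a small positive semidefinite $S$.

**Theorem 3.1.** *If $\alpha_k\beta_k$ is not constant, then $\varrho(\mathcal T)>1$ for a problem (1.1) with $n=m=4$ and $p=2$.*

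*Proof.* For $a=1,2$, let $h^{(a)}_k$ be proportional to $\alpha_k/(\delta_k+a)$, with $\sum h_k^{(a)}=1$. Since $\delta_k$ is not constant, $h^{(1)}\ne h^{(2)}$. For small $\theta>0$, Lemma 2.4 gives numbers $s_a=\theta^2/\Lambda+O(\theta^4)>0$ and solutions $\psi^{(a)}$ with the common multiplier $e^{i\theta}$. Consider (2.3) with

$$
G_k=\operatorname{diag}(s_1h^{(1)}_k,\ s_2h^{(2)}_k),\qquad S=\varepsilon\begin{pmatrix}1&1\\1&1\end{pmatrix}.
$$

For small $\theta$, these data have the form required in Lemma 2.2, with $t_a=a$. It suffices to find a multiplier of modulus greater than one.

*Step 1: perturbation in $\varepsilon$.* The multipliers are the numbers $\lambda$ for which

$$
\mathcal L=\operatorname{diag}\bigl(L(\lambda)-s_ah^{(a)}\bigr)_{a=1,2}-S\otimes D(\lambda)
$$

is singular. Put $\lambda=e^{i\theta-\varepsilon\mu}$. At $\varepsilon=0$, the matrix $\mathcal L$ is Hermitian, and its kernel is spanned by $(\psi^{(1)},0)$ and $(0,\psi^{(2)})$. Define

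$$
\mathcal D(f,g)=\sum\bar f_k(g_{k+1}-g_k),\qquad
j_a=\alpha_{N-1}\operatorname{Im}\bigl(\bar\psi^{(a)}_{N-1}\psi^{(a)}_N\bigr)=\theta/\Lambda+O(\theta^2).
$$

The matrix $L(\lambda)$ depends on $\lambda$ only through the terms $-\alpha_{N-1}\lambda$ in position $(N-1,0)$ and $-\alpha_{N-1}/\lambda$ in position $(0,N-1)$. Hence $\lambda\,\psi^{(a)*}L'(\lambda)\psi^{(a)}=-2ij_a$ at $\lambda=e^{i\theta}$.

Taking the Schur complement onto the kernel, we see that $\varepsilon^{-2}\det\mathcal L$ converges, locally uniformly in $\mu$, to a nonzero multiple of $\det(\mu I-K)$. Here

$$
K_{ab}=\frac{\mathcal D(\psi^{(a)},\psi^{(b)})}{2ij_a},\qquad a,b=1,2.
$$

By Hurwitz's theorem, it is enough to show that $K$ has an eigenvalue with negative real part for small $\theta>0$.

*Step 2: expansion in $\theta$.* Write $\psi=\psi^{(1)}$ and $\chi=\psi^{(2)}-\psi^{(1)}$. Then $\chi_0=\chi_N=0$, and Lemma 2.4 gives $\chi=\theta^2(\varphi+i\theta\eta)+O(\theta^4)$, where

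$$
\varphi=\Lambda^{-1}L_D^{-1}(h^{(2)}-h^{(1)}),\qquad\eta=\Lambda^{-1}L_D^{-1}\bigl(X(h^{(2)}-h^{(1)})\bigr).
$$

The vector $h^{(2)}-h^{(1)}$ is nonzero and has sum zero, so it is not supported at $k=0$ alone. Therefore $\varphi\ne0$.

Regard sequences as piecewise linear functions of $X\in[0,1]$ with nodes $X_k$. Then $\Lambda(Lf)_k$ is minus the jump of $f'$ at $X_k$, and

$$
\mathcal D(f,g)=\int_0^1\bar fg'-\frac12\sum(\bar f_{k+1}-\bar f_k)(g_{k+1}-g_k).
$$

Put $b_k=X_{k+1}-X_k$, $d_k=\varphi_{k+1}-\varphi_k$, $\Phi=\int_0^1\varphi$ and $\Psi=\frac12\sum b_kd_k$. Using $\mathcal D(1,\chi)=0$, we obtain

$$
\begin{aligned}
\mathcal D(\psi,\psi)&=i\theta+O(\theta^2),&\mathcal D(\psi,\chi)&=i\theta^3(\Phi+\Psi)+O(\theta^4),\\
\mathcal D(\chi,\psi)&=i\theta^3(\Phi-\Psi)+O(\theta^4),\qquad&\mathcal D(\chi,\chi)&=-\tfrac12\theta^4\sum d_k^2+2i\theta^5\!\int_0^1\!\varphi\eta'+O(\theta^6).
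\end{aligned}
$$

Consequently,

$$
Z:=\mathcal D(\chi,\chi)-\frac{\mathcal D(\chi,\psi)\mathcal D(\psi,\chi)}{\mathcal D(\psi,\psi)}=-\tfrac12\theta^4\sum d_k^2+i\theta^5J+O(\theta^6),
$$

where $J=2\int_0^1\varphi\eta'-\Phi^2+\Psi^2$. Moreover,

$$
\det K=\frac{\mathcal D(\psi,\psi)Z}{(2i)^2j_1j_2}=O(\theta^3),\qquad
\operatorname{tr}K=\frac{\mathcal D(\psi,\psi)(j_1+j_2)}{2ij_1j_2}\bigl(1+O(\theta^2)\bigr)\to\Lambda .
$$

The eigenvalue of $K$ of smaller modulus is therefore

$$
\mu=\frac{Z\,(1+O(\theta^2))}{2i(j_1+j_2)},\qquad\text{with}\qquad\operatorname{Re}\mu=\frac{\theta^5J+O(\theta^6)}{2(j_1+j_2)}.
$$

*Step 3: the sign of $J$.* The function $\eta'-X\varphi'+\varphi$ is constant between consecutive nodes, and it has no jumps by the definitions of $\varphi$ and $\eta$. Its integral is $2\Phi$. Thus $\eta'=X\varphi'-\varphi+2\Phi$, which gives $\int_0^1\varphi\eta'=-\frac32\int_0^1\varphi^2+2\Phi^2$. Hence

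$$
J=-3\int_0^1(\varphi-\Phi)^2+\Psi^2 .
$$

The square of an affine function with increment $d_k$ on an interval of length $b_k$ has integral at least $b_kd_k^2/12$. It follows that

$$
J\le-\frac14\Bigl(\sum b_kd_k^2-\bigl(\sum b_kd_k\bigr)^2\Bigr).
$$

The $b_k$ are positive with sum one. The $d_k$ have sum zero and do not all vanish, so they are not all equal. By the Cauchy–Schwarz inequality, $J<0$. This completes the proof. □

**Remark 3.1.** By Theorem 3.1, an arbitrarily small cyclic variation of $\alpha$ with $\beta$ fixed, or of $\beta$ with $\alpha$ fixed, destroys unconditional convergence. The surviving condition $\alpha_k\beta_k=\delta$ says that all $(3,3)$ blocks in (1.2) are multiples of the single matrix $\delta I+CC^\top$.

Next, we bound the range of $\alpha$. From now on, $M$ and $\Delta$ refer to (2.5) with $h=\alpha$, that is, to

$$
(Ly)_k=s\,\alpha_ky_k. \tag{3.1}
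$$

We call $\alpha$ *gapless* if $|\Delta(s)|\le2$ for $0\le s\le1$. This property is unchanged when $\alpha$ is multiplied by a positive constant.

**Lemma 3.1.** *If $\alpha$ is not gapless, then, for any choice of the $\beta_k$, we have $\varrho(\mathcal T)>1$ for a problem (1.1) with $n=m=2$ and $p=1$.*

*Proof.* Choose $s\in(0,1)$ with $|\Delta(s)|>2$. Then (3.1) has a multiplier of modulus greater than one. Since $st\alpha_k/(\delta_k+t)\to s\alpha_k$ as $t\to\infty$, Lemma 2.2 applies with $d=1$, $S_0=0$, $c_1=s$ and a large $t_1$. □

Gaplessness involves the whole cycle. Nevertheless, it implies an inequality between three consecutive parameters that does not depend on $N$.

**Lemma 3.2.** *Let $\alpha$ be gapless and scaled so that $\sum\alpha_k=\sum\alpha_k^{-1}$. Then, for all $k$ and all real $\sigma,\tau$,*

$$
\frac{2\sigma^2+\sigma+\frac34\sigma\tau}{\alpha_{k-1}}+\frac{2+\tau+\sigma\tau}{\alpha_k}+\frac{2\tau^2}{\alpha_{k+1}}\ \ge\ (1+\sigma+\tau)^2. \tag{3.2}
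$$

*Proof.* Let $\xi\in\ell^2(\mathbb Z)$ have the entries $\sigma,1,\tau$ at $k-1,k,k+1$ and zeros elsewhere. Put $F(s)=\xi^\top\mathcal G(s)\xi$ for $\operatorname{Im}s>0$. By the spectral theorem and Lemma 2.3, $F(s)=\int(E-s)^{-1}d\nu(E)$, where $\nu$ is a positive measure without atoms and with compact support in $[0,\infty)$. In particular, $\operatorname{Im}F\ge0$.

By Lemma 2.3, $F$ is a rational function of $s$ and $\sqrt{\Delta(s)^2-4}$. It extends continuously to the real axis away from the finitely many zeros of $\Delta^2-4$. Near such a zero $s_*$, it is meromorphic in $(s-s_*)^{1/2}$. Since $\nu$ has no atom at $s_*$, it follows that $F(s)=O(|s-s_*|^{-1/2})$.

Let $0<s<1$ with $|\Delta(s)|<2$. The boundary values of $\psi^\pm$ can be taken to be complex conjugates, so $W$ is purely imaginary and

$$
2\operatorname{Re}\mathcal G_{jl}=(\psi^-_j\psi^+_l-\psi^+_j\psi^-_l)/W\qquad(j\le l).
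$$

As a function of $l$, the right side solves (3.1). It equals $0$ at $l=j$ and $-1/\alpha_j$ at $l=j+1$. Hence it equals $-(1-s)/\alpha_j-1/\alpha_{j+1}$ at $l=j+2$. Since $\alpha$ is gapless, we conclude that $\operatorname{Re}F(s)=-\pi_0+\pi_1s$ at all but finitely many points of $(0,1)$, where

$$
\pi_0=\frac{\sigma+\sigma\tau}{\alpha_{k-1}}+\frac{\tau+\sigma\tau}{\alpha_k},\qquad\pi_1=\frac{\sigma\tau}{\alpha_{k-1}}.
$$

Define

$$
H(s)=\bigl(F(s)+\pi_0-\pi_1s\bigr)\sqrt{1-1/s},
$$

where the root is analytic off $[0,1]$ and equals $1$ at infinity. Both factors are real on $(-\infty,0)$ and purely imaginary on $(0,1)$. Apart from the exceptional points, we thus have $\operatorname{Im}H=0$ on $(-\infty,1)$ and $\operatorname{Im}H\ge0$ on $(1,\infty)$.

Near $s=0$, Lemma 2.4 and the scaling give $s=\theta^2/\Lambda^2+O(\theta^4)$. They also give $\psi^\pm_j=1+O(|s|^{1/2})$ and $W=2\sqrt{-s}+O(s)$. Therefore

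$$
H(s)=-\frac{c_0}{s}+O(|s|^{-1/2}),\qquad c_0=\tfrac12(1+\sigma+\tau)^2 .
$$

At infinity, $F(s)=-s^{-1}\sum_j\xi_j^2/\alpha_j+O(s^{-2})$ and $\sqrt{1-1/s}=1-\frac1{2s}-\frac1{8s^2}+O(s^{-3})$. Therefore $H(s)$ is a real polynomial plus

$$
-\frac{c_\infty}{s}+O(s^{-2}),\qquad c_\infty=\frac{\sigma^2}{\alpha_{k-1}}+\frac1{\alpha_k}+\frac{\tau^2}{\alpha_{k+1}}+\frac{\pi_0}2-\frac{\pi_1}8 .
$$

Integrate $H$ around a large upper half-disc, indented at $1$ and at the zeros of $\Delta^2-4$. In the limit, the only indentation that contributes is the one at $0$. Taking imaginary parts gives

$$
\pi(c_\infty-c_0)=\int_1^\infty\operatorname{Im}H(s)\,ds\ge0 .
$$

The inequality $2c_\infty\ge2c_0$ is (3.2). □

**Theorem 3.2.** *Let $\alpha$ be gapless, and put $c=(\sum\alpha_k/\sum\alpha_k^{-1})^{1/2}$. Then*

$$
\frac1{1.621}<\frac{\alpha_k}{c}<1.621\qquad\text{for all }k. \tag{3.3}
$$

*In particular, (3.3) holds for every unconditionally convergent cycle. Every cycle with $\max\alpha_k/\min\alpha_k\ge2.628$ has $\varrho(\mathcal T)>1$ for a problem (1.1) with $n=m=2$ and $p=1$.*

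*Proof.* Scale $\alpha$ so that $c=1$. If $y$ solves (3.1), then $u_k=\alpha_k(y_{k+1}-y_k)$ satisfies $u_k-u_{k-1}=-s\alpha_ky_k$. Hence

$$
\frac{u_k-u_{k-1}}{\alpha_k}-\frac{u_{k+1}-u_k}{\alpha_{k+1}}=\frac{s\,u_k}{\alpha_k}.
$$

This says that $\tilde y_k=u_{-k}$ solves (3.1) for the cycle $\tilde\alpha_k=1/\alpha_{-k}$. For $s\ne0$, the map $y\mapsto\tilde y$ is injective and inverts multipliers. Thus $\tilde\alpha$ has the same function $\Delta$. It is therefore gapless, and it has the same scaling.

Let $U=\max_k\max(\alpha_k,1/\alpha_k)$. Replacing $\alpha$ by $\tilde\alpha$ if necessary, we may assume that $\alpha_k=U$ for some $k$. With $\sigma=\tau=0$, (3.2) gives $U\le2$. With $\sigma=0.1$ and $\tau=0.31$, it reads

$$
\frac{0.14325}{\alpha_{k-1}}+\frac{2.341}{\alpha_k}+\frac{0.1922}{\alpha_{k+1}}\ge1.9881,
$$

where all decimals are exact. Since $1/\alpha_{k\pm1}\le U$, we get

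$$
f(U):=0.33545\,U+2.341/U\ge1.9881 .
$$

The function $f$ is convex, with $f(1.621)<1.988$ and $f(2)=1.8414$. Hence $U\notin[1.621,2]$, which proves (3.3). The remaining assertions follow from Lemma 3.1 and $1.621^2<2.628$. □

## 4. Unconditionally convergent cycles

In this section, we show that the conditions of Section 3 leave room for nonconstant cycles. When $\alpha_k\beta_k=\delta$ is constant, (2.3) becomes

$$
(Ly)_k-\alpha_kQy_k=Sv_k,\qquad Q=C^\top(\delta I+CC^\top)^{-1}C,\quad0\le Q<I. \tag{4.1}
$$

The matrices $S$ and $Q$ need not commute.

**Lemma 4.1.** *Let $\mathcal U$ be a connected set of positive $N$-periodic sequences $\alpha$ that contains a constant sequence, and let $\beta_k=\delta/\alpha_k$. Suppose that, for every $\alpha\in\mathcal U$ and every problem (1.1), each Floquet solution of (4.1) with $|\lambda|=1$ has $v=0$. Then all these cycles are unconditionally convergent.*

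*Proof.* Consider the solution generated by an eigenvector of $\mathcal T$ with $|\lambda|=1$. By assumption, $y_k=y$ is constant. Then (2.2) gives $w_k=Sy$ and $Cy=0$. Hence $y^*Sy=y^*C^\top z_k=0$, and so $y$, $z_k$ and $x_k$ all vanish. This is impossible. Thus, for each problem, the continuous function $\varrho(\mathcal T)$ never equals $1$ on $\mathcal U$. It is less than $1$ at the constant cycle by Lemma 2.1, and hence on all of $\mathcal U$. □

**Theorem 4.1.**

(1) *A cycle of length two is unconditionally convergent if and only if*

$$
\alpha_0\beta_0=\alpha_1\beta_1\qquad\text{and}\qquad\frac{\max(\alpha_0,\alpha_1)}{\min(\alpha_0,\alpha_1)}\le\frac{3+\sqrt5}2 .
$$

(2) *A cycle of length three is unconditionally convergent if and only if it is constant.*

*Proof.* At $s=1$, equation (3.1) reads $y_{k+1}=(\alpha_{k-1}/\alpha_k)(y_k-y_{k-1})$. Multiplying the companion matrices gives

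$$
\Delta(1)=1-\sum\frac{\alpha_{k+1}}{\alpha_k}\qquad(N=2,3).
$$

By Lemma 3.1, unconditional convergence requires $\sum\alpha_{k+1}/\alpha_k\le3$. For $N=3$, the arithmetic-geometric mean inequality then forces $\alpha$ to be constant. Together with Theorem 3.1 and Lemma 2.1, this proves (2). For $N=2$, the requirement is

$$
(\alpha_0-\alpha_1)^2\le\alpha_0\alpha_1, \tag{4.2}
$$

which is the stated bound on the ratio. Together with Theorem 3.1, this proves necessity in (1).

For sufficiency, we apply Lemma 4.1 to the set (4.2). Let $y$ be a Floquet solution of (4.1) with $|\lambda|=1$, and put $V=v_0^*Sv_0+v_1^*Sv_1$. We must show that $V=0$. By (2.4) and (4.1),

$$
\sum y_k^*Sv_k=\sum\alpha_k\bigl(\|v_k\|^2-y_k^*Qy_k\bigr), \tag{4.3}
$$

$$
\sum\alpha_k^{-1}(Ly)_k^*Sv_k=\sum\alpha_k^{-1}\|(Ly)_k\|^2-\sum\alpha_kv_k^*Qv_k. \tag{4.4}
$$

Both right sides are real.

If $\lambda=1$, then $v_1=-v_0$. Divide the equations (4.1) for $k=0,1$ by $\alpha_k$ and subtract. This gives

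$$
\Bigl(\frac{(\alpha_0+\alpha_1)^2}{\alpha_0\alpha_1}I-Q+(\alpha_0^{-1}+\alpha_1^{-1})S\Bigr)v_0=0 .
$$

The matrix is positive definite, so $V=0$.

If $\lambda=-1$, then $v_0=y_1-y_0$ and $v_1=-y_0-y_1$. The left side of (4.3) has real part $-V/2$. The right side is at least

$$
\alpha_1\|y_0\|^2+\alpha_0\|y_1\|^2+2(\alpha_1-\alpha_0)\operatorname{Re}y_0^*y_1,
$$

which is nonnegative by (4.2). Again $V=0$.

Finally, let $\lambda=e^{2i\theta}$ with $\sin\theta\cos\theta\ne0$. Write $\gamma=v_0^*Sv_1=e^{i\theta}(\gamma_1+i\gamma_2)$ with $\gamma_1,\gamma_2$ real, and put $r=\alpha_0/\alpha_1$. We have $y_0=(v_0+v_1)/(\lambda-1)$ and $y_1=(v_1+\lambda v_0)/(\lambda-1)$. So the left side of (4.3) equals $(V+\bar\gamma+\bar\lambda\gamma)/(\bar\lambda-1)$. Since it is real,

$$
\gamma_1=-\tfrac12V\cos\theta .
$$

The imaginary part of (4.4) gives $\operatorname{Im}(r\gamma+r^{-1}\lambda\bar\gamma)=0$, that is,

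$$
(r+r^{-1})\gamma_1\sin\theta+(r-r^{-1})\gamma_2\cos\theta=0 .
$$

Thus $(r-r^{-1})\gamma_2=\frac12(r+r^{-1})V\sin\theta$. If $V>0$, this implies $|\gamma_2|>\frac12V|\sin\theta|$, and hence $|\gamma|>V/2$. That contradicts the Cauchy–Schwarz inequality for the form defined by $S$. Therefore $V=0$. □

The next theorem shows that Theorem 3.2 does not reduce to a statement about two-step cycles.

**Theorem 4.2.** *Let $N$ not be divisible by three, and put $q=\lfloor N/3\rfloor$. There is a neighborhood of $\mathbf 1=(1,\dots,1)\in\mathbb R^N$ with the following properties.*

(1) *The gapless $\alpha$ in it form a smooth manifold of dimension $N-2q$.*

(2) *For $\alpha$ in it, the cycle is unconditionally convergent if and only if $\alpha$ is gapless and $\alpha_k\beta_k$ is constant.*

*If moreover $N\ge5$, there are unconditionally convergent cycles of minimal period $N$.*

*Proof.* (1) For $\alpha=\mathbf 1$ and $s=2-2\cos\omega$, we have $\Delta(s)=2\cos N\omega$. The interval $0\le s\le1$ corresponds to $0\le\omega\le\pi/3$. On $(0,1]$, the equality $|\Delta|=2$ holds only at the points $s_j<1$ given by $\omega_j=\pi j/N$, $1\le j\le q$. Each $s_j$ is a double eigenvalue of $L((-1)^j)$.

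For $\alpha$ near $\mathbf 1$, the real symmetric matrix $\alpha^{-1/2}L((-1)^j)\alpha^{-1/2}$ has two eigenvalues near $s_j$. They are the nearby zeros of $\Delta-2(-1)^j$. Near $s_j$, the inequality $|\Delta|>2$ holds exactly between them. Also, $\Delta(0)=2$ and $\Delta'(0)<0$. Hence $\alpha$ is gapless if and only if each of the $q$ pairs coincides.

Restrict the matrix to the corresponding two-dimensional spectral subspace, using a smooth orthonormal basis. The pair coincides exactly when the traceless part of this restriction vanishes, which gives two real equations. The derivative of the restriction at $\mathbf 1$, in the direction $\dot\alpha$, is the quadratic form

$$
y\mapsto\sum\dot\alpha_k\bigl((y_{k+1}-y_k)^2-s_jy_k^2\bigr)
$$

on the span of $(\cos k\omega_j)_k$ and $(\sin k\omega_j)_k$. Up to a fixed factor, its traceless part is given by the real and imaginary parts of its value at $y_k=e^{ik\omega_j}$. This value is

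$$
-s_j(1+e^{i\omega_j})\sum\dot\alpha_ke^{2\pi ijk/N}.
$$

Since $q<N/2$, the resulting $2q$ real functionals are independent. The implicit function theorem proves (1). The tangent space at $\mathbf 1$ consists of the real vectors whose Fourier coefficients with indices $1,\dots,q$ vanish.

(2) Necessity was proved in Section 3. For sufficiency, we verify the hypothesis of Lemma 4.1 on a small connected piece of the manifold. Suppose it fails on every such piece. Then there are gapless $\alpha^{(l)}\to\mathbf 1$ and equations (4.1), of any dimensions, having Floquet solutions with $|\lambda_l|=1$ and $v\ne0$.

For each of them, let $\Gamma_l$ be the positive semidefinite $N\times N$ matrix with $(j,k)$ entry $v_k^*Sv_j$, scaled to have trace one. After passing to a subsequence, $\lambda_l\to\lambda$ and $\Gamma_l\to\Gamma\ge0$, with $\operatorname{tr}\Gamma=1$.

Let $L(\lambda_l)\psi=E\alpha^{(l)}\psi$, where $L$ is formed with $\alpha^{(l)}$. Put $u=\alpha^{(l)}D(\lambda_l)\psi$ and $\hat y=\sum\alpha^{(l)}_k\bar\psi_ky_k$. By (2.4) and (4.1),

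$$
\sum\bar u_kv_k=E\hat y,\qquad S\sum\bar\psi_kv_k=(EI-Q)\hat y .
$$

Therefore

$$
\psi^*\Gamma_lu=E\,\hat y^*(EI-Q)\hat y\quad\text{is real, and it is nonnegative if }E\ge1. \tag{4.5}
$$

The vectors $e_\omega=(e^{ik\omega})_k$, with $e^{iN\omega}=\lambda$ and $-\pi<\omega\le\pi$, form an orthogonal basis of $\mathbb C^N$. They satisfy $D(\lambda)e_\omega=(e^{i\omega}-1)e_\omega$. They are also eigenvectors of the limiting matrix $L(\lambda)$, with eigenvalues $2-2\cos\omega$. We show that $g_\omega:=e_\omega^*\Gamma e_\omega$ vanishes for every $\omega$. This contradicts $\operatorname{tr}\Gamma=1$.

*The case $|\omega|>\pi/3$.* Sum (4.5) over $\alpha^{(l)}$-orthonormal eigenvectors whose eigenvalues have limits greater than $1$. Passing to the limit and taking real parts gives $\sum_{|\omega|>\pi/3}(\cos\omega-1)g_\omega\ge0$. Hence all these $g_\omega$ vanish.

*The case $0<|\omega|\le\pi/3$.* It suffices to find eigenvectors $\psi$ tending to $e_\omega$, since (4.5) then gives $g_\omega\sin\omega=0$. They exist if the limiting eigenvalue is simple. Otherwise $|\omega|=\omega_j$ and $\lambda=(-1)^j$ for some $j\le q$.

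In that case, gaplessness gives numbers $s^{(l)}\to s_j$ at which the $N$-step matrix of $\alpha^{(l)}$ satisfies $M_l(s^{(l)})=\lambda I$. The polynomial matrices

$$
\frac{M_l(s)-\lambda I}{s-s^{(l)}}
$$

converge to the corresponding matrix for $\alpha=\mathbf 1$. At $s=s_j$, this limit has two opposite, nonzero, purely imaginary eigenvalues, namely the derivatives of $e^{\pm iN\omega}$ with respect to $s$. Its eigenvectors are the initial data of $e_{\pm\omega}$.

Thus, for large $l$ and real $s$ near $s_j$, equation (3.1) has a Floquet solution close to $e_\omega$. Its multiplier is $\lambda+(s-s^{(l)})\zeta_l(s)$, where $\zeta_l$ is continuous and uniformly bounded, and $|\operatorname{Im}\zeta_l|$ is uniformly bounded below. By gaplessness, this multiplier lies on the unit circle. By the intermediate value theorem, it equals $\lambda_l$ at a point $s$ that tends to $s_j$. This supplies the required eigenvectors.

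*The case $\omega=0$.* If $\lambda_l=1$ infinitely often, then $\sum v_k=0$ for these $l$, and $g_0=0$. Otherwise $\lambda_l=e^{i\theta_l}$ with $0\ne\theta_l\to0$. Lemma 2.4 gives eigenvectors with $\psi\to e_0$ and $u/\theta_l\to ie_0/N$. Dividing (4.5) by $\theta_l$ and taking imaginary parts gives $g_0=0$. This proves (2).

Finally, let $N\ge5$. Then $q+2<N-q$, so the vector

$$
\dot\alpha_k=\cos\frac{2\pi(q+1)k}N+\cos\frac{2\pi(q+2)k}N
$$

is tangent to the manifold. Its minimal period is $N$, because $q+1$ and $q+2$ are coprime. On a curve in the manifold with this tangent, all points sufficiently close to $\mathbf 1$, other than $\mathbf 1$ itself, have minimal period $N$ as well. □

## 5. The price of unconditional convergence

We now compare the asymptotic rates per step, $R=-N^{-1}\log\varrho(\mathcal T)$. Asymptotically, the number of steps per digit of accuracy is proportional to $1/R$.

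**Example 5.1.** Consider (1.1) with $A=\operatorname{diag}(1,1/\kappa)$ and $B=C=I_2$, so that $S=\operatorname{diag}(1,\kappa)$.

**Theorem 5.1.** *There is an absolute constant $\kappa_0$ such that the following statements hold for Example 5.1 when $\kappa\ge\kappa_0$.*

(1) *The stationary method with $\alpha=\sqrt{\kappa/2}$ and sufficiently small $\beta$ has $R=(1+O(\kappa^{-1/2}))/\sqrt{2\kappa}$.*

(2) *Every unconditionally convergent cycle, of any length, has $R\le1.12/\sqrt{2\kappa}$.*

(3) *Some cycle has $R\ge1/(3+3\log_2\kappa)$.*

*Proof.* The recursion (2.2) splits into two scalar recursions, with $S=b\in\{1,\kappa\}$ and $G_k=\alpha_k/(1+\delta_k)$. Each step matrix has determinant $\alpha_k/(\alpha_k+b)$. In the limit $\beta_k\to0$, its eigenvalues solve

$$
\lambda^2-\lambda+\frac{\alpha_k}{\alpha_k+b}=0. \tag{5.1}
$$

(1) For $b=1$, the roots of (5.1) have modulus $(1+1/\alpha)^{-1/2}$. For $b=\kappa$, the larger root is $1-\alpha/\kappa+O(1/\kappa)$. Both numbers equal $1-1/\sqrt{2\kappa}+O(1/\kappa)$. The assertion follows by continuity in $\beta$.

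(2) Let $c$ be as in Theorem 3.2. The sequences $\alpha_k/c$ and $c/\alpha_k$ have the same mean $\mu$. By (3.3),

$$
\mu\le\tfrac12(1.621+1/1.621)<1.119 .
$$

The determinant of the recursion with $b=1$ gives

$$
R\le\frac1{2N}\sum\log(1+1/\alpha_k)\le\frac{\mu}{2c}.
$$

This proves the assertion if $c\ge\sqrt{\kappa/2}$.

Let $c<\sqrt{\kappa/2}$. Put $a_k=\alpha_k/\kappa$ and $a=\max a_k$. By (3.3), $a\le1.621/\sqrt{2\kappa}\le1/4$. Start the recursion with $b=\kappa$ from $y_0=0$, $w_0=1$, and put $r_k=\kappa y_k/w_k$. If $w_k>0$ and $0\le r_k\le1+a$, then (2.2) gives $w_{k+1}\ge(1-a_kr_k)w_k>0$ and

$$
0\le r_{k+1}\le\frac1{(1+a_k)(1-a_kr_k)}\le\frac1{1-a^2(2+a)}\le1+a .
$$

By induction, $w_{k+1}\ge(1-(1+a)a_k)w_k$ for all $k\ge0$. Hence

$$
R\le-\frac1N\sum\log\bigl(1-(1+a)a_k\bigr)=\frac{c\mu}{\kappa}\bigl(1+O(a)\bigr)\le\frac{1.119\,(1+O(\kappa^{-1/2}))}{\sqrt{2\kappa}}.
$$

The implied constants are absolute, so (2) follows.

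(3) Put $d=\lfloor\log_2\kappa\rfloor+1$. Use each of the values $\alpha=1,2,\dots,2^{d-1}$ for $\ell$ consecutive steps, with a fixed $\beta$. First consider the limit $\beta\to0$. All roots of (5.1) lie in the open unit disc. For each $b\in\{1,\kappa\}$, one of the chosen values satisfies $\alpha\le b<2\alpha$. For that value, the roots are nonreal and have modulus at most $2^{-1/2}$.

Submultiplicativity of the norm and Gelfand's formula now give

$$
\liminf_{\ell\to\infty}R\ge\frac{\log2}{2d}>\frac1{3d}.
$$

Choosing first a large $\ell$ and then a small $\beta>0$ proves (3). □

## 6. Conclusions

We have studied how far the unconditional convergence of the NBT iteration extends to cyclic parameters. For cycles of any length, the product $\alpha_k\beta_k$ must be constant. The supremum of $\max\alpha_k/\min\alpha_k$ over all unconditionally convergent cycles lies between $(3+\sqrt5)/2=2.618\ldots$ and $2.628$. On a system of order six, this restriction keeps the number of steps per digit at order at least $\sqrt\kappa$, although unrestricted cycles need only $O(\log\kappa)$ steps per digit asymptotically. It remains open whether the supremum equals $(3+\sqrt5)/2$, and which nonperiodic parameter sequences converge unconditionally.

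## References

[1] *H. Aslani, M. Najafi Kalyani, D. K. Salkuyeh*: A parameterized block LU preconditioning for double saddle point problems. arXiv:2609.12615 (2026).

[2] *M. Baelde*: Parametric resonance in primal-dual learning for slowly non-stationary constrained MDPs. arXiv:2610.23788 (2026).

[3] *Y. Cao*: Shift-splitting preconditioners for a class of block three-by-three saddle point problems. Appl. Math. Lett. *96* (2019), 40–46.

[4] *N. Huang*: Variable parameter Uzawa method for solving a class of block three-by-three saddle point problems. Numer. Algorithms *85* (2020), 1233–1254.

[5] *N. Huang, C.-F. Ma*: Spectral analysis of the preconditioned system for the $3\times3$ block saddle point problem. Numer. Algorithms *81* (2019), 421–444.

[6] *I. Hur, M. McBride, C. Remling*: The Marchenko representation of reflectionless Jacobi and Schrödinger operators. Trans. Am. Math. Soc. *368* (2016), 1251–1270.

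[7] *J. Li, X. Xiong*: A new block triangular preconditioner for three-by-three block saddle-point problem. Appl. Math. *69* (2024), 67–91.

[8] *D. W. Peaceman, H. H. Rachford, Jr.*: The numerical solution of parabolic and elliptic differential equations. J. Soc. Ind. Appl. Math. *3* (1955), 28–41.

[9] *D. K. Salkuyeh, H. Aslani, Z.-Z. Liang*: An alternating positive semidefinite splitting preconditioner for the three-by-three block saddle point problems. Math. Commun. *26* (2021), 177–195.

[10] *R. D. Skeel*: Variable step size destabilizes the Störmer/leapfrog/Verlet method. BIT *33* (1993), 172–175.

[11] *G. Teschl*: Jacobi Operators and Completely Integrable Nonlinear Lattices. Mathematical Surveys and Monographs 72. AMS, Providence, 2000.

[12] *R. S. Varga*: Matrix Iterative Analysis. Prentice-Hall, Englewood Cliffs, 1962.

[13] *X. Xie, H.-B. Li*: A note on preconditioning for the $3\times3$ block saddle point problem. Comput. Math. Appl. *79* (2020), 3289–3296.
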